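# AN APPROXIMATE MULTICOMMODITY DILWORTH THEOREM AND THE COLUMN GENERATION BOUND FOR MULTIPLE-DEPOT VEHICLE SCHEDULING

Claude

*Autonomous unpublished manuscript*

We study the worst-case quality of the column generation bound for vehicle scheduling with $m$ depots. We assume that trip compatibility is transitive and that the arc costs satisfy the triangle inequality, but nothing about the cost of returning to a depot. With unlimited fleets, we show that the optimum is at most $O(\log^2 m)$ times the bound, whatever the number of trips. A randomized polynomial-time algorithm attains this ratio, and also applies to limited fleets if these may be exceeded by a factor $O(\log^2 m)$. The proof rests on a rounding theorem that does not involve $m$, and it yields an approximate Dilworth theorem for chains confined to prescribed intervals. Finally, we show that the ratio can be $\Omega(\log m)$, and that no polynomial-time bound has ratio $o(\log m)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

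---

In the multiple-depot vehicle scheduling problem (**MDVSP**), $n$ timetabled trips must be shared among vehicles housed at $m$ depots. A vehicle performs a sequence of compatible trips and finishes at its own depot, and the total cost is to be minimized. For one depot this is a network flow problem, whose fleet-size version is governed by the theorem of Dilworth (1950). For two or more depots it is NP-hard (Bertossi, Carraresi and Gallo 1987).

Ribeiro and Soumis (1994) solved the continuous relaxation of a set partitioning formulation by column generation. They measured average gaps below 0.001%, against about 0.9% for the additive bound of Carpaneto et al. (1989). They proved that the assignment and additive bounds can be arbitrarily bad, but are within a factor two if every path from a depot has a return path that is no longer. For the column generation bound without return paths they gave no guarantee. They suggested that its strength comes from the structure of the columns, since pairwise compatible trips can always share a vehicle.

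We know of two general guarantees under the triangle inequality, both for unlimited fleets. Set covering gives a ratio $O(\log n)$ (Chvátal 1979). Sending each trip to the depot that serves the largest fraction of it gives a ratio $m$. Bramel and Simchi-Levi (1997) showed that set partitioning bounds are asymptotically exact for random routing instances with time windows. For the related problem of covering a digraph by exactly one walk for each of $m$ source–sink pairs, feasibility is NP-hard (Friggstad 2013), and Christalla and Traub (2026) obtain a ratio $O(m)$ in time $n^{O(m)}$.

We show that the order structure of the columns reduces the ratio from $m$ to $O(\log^2 m)$. Sampling the columns as they stand can require a factor that grows with $n$, so we first reroute them.

Section 1 states the model and our assumptions. Section 2 describes the rerouting, and Section 3 analyzes a random sample of the rerouted columns. The two are combined into a rounding theorem in Section 4. Section 5 derives the upper and lower bounds on the worst-case ratio, and the last section discusses what remains open.

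## 1. MODEL FORMULATION AND CHAIN COVERS

Let $N=\{1,\dots,n\}$ be the set of trips. Write $i\prec j$ if a vehicle can perform $j$ after $i$. We assume that $\prec$ is a strict partial order, and number the trips so that $i\prec j$ implies $i<j$. The letter $k$ always denotes a depot. There are $m\ge2$ depots, and depot $k$ has $r_k\ge1$ vehicles. Fleets are *unlimited* if $r_k\ge n$ for all $k$.

The arcs of the network are the *connections* $(i,j)$ with $i\prec j$, and the *legs* $(k,j)$ and $(j,k)$. Their costs are nonnegative. We assume the triangle inequality wherever all three arcs exist:

$$c_{ab}\le c_{aj}+c_{jb}\qquad\text{for a trip } j \text{ and arcs } (a,j),(j,b),(a,b), \tag{1}$$

$$c_{ij}\le c_{ik}+c_{kj}\qquad\text{for } i\prec j \text{ and a depot } k. \tag{2}$$

These conditions hold in any metric, symmetric or not, but they are much weaker. Condition (1) still holds for shortest-path costs if a depot is replaced by a shift with its own origin, destination and working hours, the impossible legs being priced prohibitively. Condition (2) holds whenever the fixed charge for a vehicle is at least the cost of every connection. It is not used before Section 5.

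A *chain* is a sequence $j_1\prec\dots\prec j_l$, and its cost is that of its connections. A *duty* is a chain together with the legs $(k,j_1)$ and $(j_l,k)$ of one depot. Let $\Omega_k$ be the set of duties of depot $k$, and let $c_p$ be the cost of duty $p$. A *schedule* is a set of duties that partitions $N$. We write $v(\mathbf{MDVSP})$ for the least cost of a schedule within the fleet limits. The column generation bound $z_{\rm CG}$ is the optimal value of the following program.

**Problem LP**

$$\text{Minimize}\quad\sum_p c_py_p$$

$$\text{subject to}\quad\sum_{p\ni j}y_p=1\ \ (j\in N),\qquad \sum_{p\in\Omega_k}y_p\le r_k\ \ (k=1,\dots,m),\qquad y\ge0 .$$

This program is equivalent to a multicommodity flow problem of polynomial size (Ribeiro and Soumis, Theorem 3).

A *fractional cover* of $U\subseteq N$ gives nonnegative weights to duties, or to chains, so that each trip of $U$ receives weight at least one. Its *weight* is the sum of the weights, and its *cost* is the weighted sum of the costs. By (1), deleting a trip from a duty or a chain never raises its cost. Hence covers, integer or fractional, can be turned into partitions at no expense.

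Fractional covers by chains are flows. Split each trip $j$ into an arc $(j^-,j^+)$, with lower bound one if $j\in U$. Add an arc $(i^+,j^-)$ for each connection, an arc from a source to each $j^-$, and an arc from each $j^+$ to a sink.

**Proposition 1.** *If $U$ has a fractional cover by chains of weight at most $q$ and cost at most $R$, then $U$ can be partitioned in polynomial time into at most $2q$ chains of total cost at most $2R$.*

**Proof.** The flow is a convex combination of integer flows satisfying the lower bounds. Those of value above $2q$ carry less than half of the combination, and so do those of cost above $2R$. Hence a suitable integer flow exists, and a minimum cost flow computation finds one. ∎

## 2. REROUTING THE COLUMNS

In this section and the next, $U$ is a nonempty set of trips and $\Delta$ is a multiple of four. We are given a list of $\Delta V$ duties, of total cost at most $\Delta C$, such that each trip of $U$ lies in at least $\Delta$ of them. Thus $V\ge1$. Repeated duties are treated as distinct.

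We are also given a partition of $U$ into $w$ chains of total cost $R$, called *rows*. A *ride* is a nonempty sequence of consecutive trips of one row. A *simple route* is a duty obtained by concatenating rides on distinct rows. We allow the empty route, at cost zero.

**Proposition 2.** *In polynomial time, one can replace each duty of the list by a simple route from the same depot, and find a set $W\subseteq U$, such that:*

i. *the routes have total cost at most $\Delta(C+R/4)$;*

ii. *each trip of $W$ lies in exactly $\Delta/4$ routes;*

iii. *$U\setminus W$ has a fractional cover by chains of weight at most $w/4$ and cost at most $C+R/4$.*

**Proof.** Scan the trips of $U$ in increasing order. At a trip $j$ of row $P$, consider in turn each duty $p$ containing $j$. Suppose that $j$ lies in no loop already created for $p$, and in fewer than $\Delta/4$ of the rides created so far. Let $j'$ be the last trip of $p$ on $P$, possibly $j$ itself. Create for $p$ the *ride* from $j$ to $j'$ along $P$, and call the part of $p$ from $j$ to $j'$ the *loop* of this ride.

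The loops of $p$ are disjoint. Its rides are on distinct rows, because $p$ never meets $P$ after $j'$. Concatenating these rides gives a simple route. By (1), its cost is at most $c_p$ plus the cost of its rides.

No trip lies in more than $\Delta/4$ rides. Indeed, all the rides that contain a given trip also contain the first trip of the one created last. The rides therefore cost at most $\Delta R/4$ in total, which proves i. Let $W$ be the set of trips lying in exactly $\Delta/4$ rides, so that ii holds.

Let $j\in U\setminus W$. No ride was refused at $j$ for lack of room, so every duty through $j$ has a loop containing $j$. Thus $j$ lies in at least $\Delta$ loops.

The rides on a row $P$ are intervals that overlap at most $\Delta/4$ times. They can therefore be divided into $\Delta/4$ classes of disjoint rides. A loop has the same ends as its ride, so the loops of one class concatenate into a chain. By (1), this chain costs at most the cost of its loops plus that of $P$. Over all rows we obtain at most $\Delta w/4$ chains, of total cost at most $\Delta C+\Delta R/4$. Giving each of them weight $1/\Delta$ proves iii. ∎

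## 3. SAMPLING THE REROUTED COLUMNS

A random sample of simple routes may miss many trips of $W$. We show that the missed trips nevertheless fit into few chains, because simple routes can cross a cut in only a few ways.

Fix $t$ rows and choose one trip on each. Label a ride on one of these rows *early* if it ends before the chosen trip, *hit* if it contains it, and *late* if it starts after it. Call a sequence of labels *regular* if it consists of early labels, then at most one hit, then late labels, any of these parts being possibly empty. The choice of trips is *consistent* with a route if the labels along that route form a regular sequence.

The next result adapts the bound of Palmer and Pálvölgyi (2021) on downsets of tangled grids. That bound follows work of Karlin, Oveis Gharan and Weber (2018) on stable matchings, and uses the random-order entropy argument of Radhakrishnan (1997).

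**Proposition 3.** *Given $t$ rows and $S$ simple routes, the choices consistent with all the routes produce at most $\binom{4S+t}{t}$ different labelings of the rides.*

**Proof.** Let $\mathcal L$ be the set of these labelings, assumed nonempty. Take a uniformly random member of $\mathcal L$, and reveal it row by row in an independent, uniformly random order.

A ride on the $l$th row must be early if a revealed ride later on its route is early or hit. It must be late if a revealed ride earlier on its route is hit or late. Call the other rides on this row *open*, and let $o_l$ be their number. As the chosen trip moves along the row, each ride changes label at most twice. Hence, given the first $l-1$ rows, the $l$th row has at most $2o_l+1$ labelings. The chain rule for entropy gives

$$\ln|\mathcal L|\le\sum_{l=1}^t \mathrm E\ln(2o_l+1).$$

Now fix the labeling and the set of the first $l$ rows. A route has at most one ride on each of them. If one of these rides is hit, no other can be open. Otherwise, only the last early ride and the first late ride can be open. Each of the $l$ rows comes last with probability $1/l$, so $\mathrm E\,o_l\le2S/l$. By Jensen's inequality,

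$$|\mathcal L|\le\prod_{l=1}^t\Big(1+\frac{4S}{l}\Big)=\binom{4S+t}{t}.\qquad∎$$

Given $0<\varepsilon\le1/2$, let $K\ge8$ be the least integer such that

$$(340K/\varepsilon)^3\,2^{-K}\le 1/10. \tag{3}$$

Thus $K=O(\log(1/\varepsilon))$. Put $s=\lceil16KV\rceil\le17KV$. The following proof uses the double sampling device of Vapnik and Chervonenkis (1971) and Haussler and Welzl (1987).

**Proposition 4.** *Suppose that $w\le2V$ and $R\le4C$. Draw $s$ of the $\Delta V$ routes of Proposition 2, uniformly and with replacement. With probability at least $1/4$, both of the following hold:*

i. *the drawn routes cost at most $68KC$;*

ii. *the trips of $W$ that they miss have a fractional cover by chains of weight at most $\varepsilon V$ and cost at most $820KC$.*

**Proof.** Consider the network of Section 1, with lower bounds on the missed trips of $W$. Give each connection a capacity equal to the sum of

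- 4 for each row that uses it,
- 4 for each draw that uses it, and
- $\gamma=16s/(\Delta V)$ for each of the $\Delta V$ routes that uses it.

The other arcs have infinite capacity. Call the sample *bad* if every feasible flow has value above $\varepsilon V$.

The routes cost at most $2\Delta C$ in total, so the sample has expected cost at most $34KC$. Hence i holds with probability at least $1/2$. When it holds, every feasible flow costs at most

$$16C+272KC+2\gamma\Delta C\le820KC .$$

It therefore suffices to prove that the sample is bad with probability at most $2/9$.

*A cut for a bad sample.* By the minimum flow–maximum cut theorem (see Ford and Fulkerson 1962), there is a node set $X$, containing the source and not the sink, such that the lower bounds leaving $X$ exceed the capacities entering $X$ by more than $\varepsilon V$. No arc $(j^-,j^+)$ enters $X$. Label a trip early if both of its nodes are in $X$, hit if only $j^-$ is, and late otherwise.

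A connection enters $X$ exactly when it goes from a hit or late trip to an early or hit trip. Call a row or route *clean* if it has no such connection, and *dirty* otherwise. The trip labels along a clean chain are regular. A chain with $b\ge1$ entering connections has at most $b+1\le2b$ hit trips.

Let $A$ be the set of missed trips of $W$ that are hit. Let $b_1,b_2,b_3$ count, with multiplicity, the entering connections on the rows, on the draws, and on all the routes. Then

$$|A|>\varepsilon V+4b_1+4b_2+\gamma b_3 .$$

Dirty rows contain at most $2b_1\le|A|/2$ trips of $A$. Let $A'$ consist of the other trips of $A$, and put $t=|A'|\ge|A|/2$. Then

$$t>\frac{\varepsilon V}{2},\qquad b_2\le \frac t2,\qquad b_3\le\frac{t\Delta V}{8s}\le\frac{t\Delta}{16}. \tag{4}$$

The trips of $A'$ lie on $t$ distinct clean rows. Take them as the chosen trips of these rows. An early ride then consists of early trips, and a late ride of late trips. Hence this choice is consistent with every clean route.

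*A second sample.* Make $s$ further independent draws. There are $t\Delta/4$ incidences between $A'$ and the routes. Dirty routes account for at most $2b_3\le t\Delta/8$ of them, and each clean route for at most one. So at least $t\Delta/8$ clean routes meet $A'$.

The number of new draws among these routes is binomial, with mean at least $st/(8V)\ge2Kt\ge16$. By Chebyshev's inequality, it is below $Kt$ with probability at most $1/4$. By (4), the expected number of dirty new draws is at most $t/8$, so there are more than $t/2$ with probability at most $1/4$.

Thus, given a bad first sample, the following holds with probability at least $1/2$:

$(*)$ At most $t$ of the $2s$ draws are dirty. At least $Kt$ clean draws meet $A'$, and all the draws that meet $A'$ belong to the second sample.

*Counting.* For any sequence of $2s$ draws and any $t\le w$, define a family $\mathcal F_t$ of subsets of $\{1,\dots,2s\}$ as follows. Select $t$ rows, discard at most $t$ draws, and choose trips on these rows consistently with the remaining draws. If at least $Kt$ of the remaining draws have a hit ride, put the set of their indices in $\mathcal F_t$. Since $t\le w\le s$, Proposition 3 gives

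$$|\mathcal F_t|\le\Big(\frac{es}{t}\Big)^t\Big(\frac{2es}{t}\Big)^t\Big(\frac{9es}{t}\Big)^t\le\Big(\frac{10s}{t}\Big)^{3t}.$$

Under $(*)$, some member of some $\mathcal F_t$ with $t>\varepsilon V/2$ lies in $\{s+1,\dots,2s\}$. A uniformly random permutation of the draws preserves their distribution and permutes the families accordingly. It sends a given set of at least $Kt$ indices into the second half with probability at most $2^{-Kt}$. Since $10s/t\le340K/\varepsilon$, inequality (3) yields

$$\tfrac12\Pr(\text{bad})\le\sum_{t\ge1}10^{-t}=\tfrac19.\qquad∎$$

## 4. A ROUNDING THEOREM

The next theorem rounds a fractional cover to duties, except for a small number of chains that are left without a depot. Its bounds depend on neither $m$ nor $n$.

**Theorem 1.** *Assume that $\prec$ is a partial order and that (1) holds. Let $y$ be a fractional cover of $U$ by duties, with weight $V$, cost $C$, and weight $V_k$ at depot $k$. For any $\rho\ge2$, a randomized algorithm with polynomial expected running time covers $U$ by*

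i. *duties of total cost $O(\log^2\rho)\,C$, together with*

ii. *at most $V/\rho$ chains of total cost $O(\log^2\rho)\,C$.*

*The number $Y_k$ of duties from depot $k$ satisfies $\ln \mathrm E\,e^{Y_k}=O(\log^2\rho)\,V_k$.*

**Proof.** Let $\Delta$ be four times the size of the support of $y$, and list $\lfloor2\Delta y_p\rfloor$ copies of each duty $p$. Every trip of $U$ lies in at least $\Delta$ copies. This puts us in the setting of Section 2, with $V$, $V_k$ and $C$ at most doubled. Doubling $\rho$ compensates for the change.

Put $h=\lceil\log_2\rho\rceil+2$ and $\varepsilon=1/(4\rho h)$, so that $K=O(\log\rho)$. By Proposition 1, partition $U_1=U$ into $w_1\le2V$ rows of cost $R_1\le2C$.

For $l=1,\dots,h$, as long as $U_l$ is nonempty, apply Proposition 2 to $U_l$, its rows, and the original list. This gives simple routes and a set $W_l$. By Proposition 1, the set $U_{l+1}=U_l\setminus W_l$ has a partition into new rows with

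$$w_{l+1}\le w_l/2,\qquad R_{l+1}\le2C+R_l/2\le4C .$$

At the end, at most $2V/2^h\le V/(2\rho)$ rows remain. We output them as chains.

For each $l$, independently, repeat the sampling of Proposition 4 until its conclusions hold. They can be checked by linear programming. Output the drawn routes. By Proposition 1, the rest of $W_l$ is covered by at most $2\varepsilon V$ chains of cost $O(KC)$. Altogether the cost is $O(hKC)$, and the number of chains is at most $V/(2\rho)+2h\varepsilon V=V/\rho$.

In a single sample, the number $Y$ of draws from depot $k$ is binomial with mean $\mu\le17KV_k$. Thus $\mathrm E\,e^Y\le e^{2\mu}$. Conditioning on an event of probability at least $1/4$ raises this expectation to at most $1+4(e^{2\mu}-1)\le e^{8\mu}$. Multiplying over the independent levels proves the last assertion. ∎

## 5. WORST-CASE ANALYSIS

It remains to give depots to the leftover chains. If closing a chain costs up to $\rho$ times as much as a duty, the assignment bound can be off by a factor of order $\rho$. For example, take two incompatible trips and two depots. Let one trip be reached from the first depot and left for the second by legs of unit cost, and the other trip the reverse. Let the four other legs cost $\rho$. The assignment bound is 4, and the optimum is $2\rho+2$. The column generation bound is far less sensitive.

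**Theorem 2.** *Assume that $\prec$ is a partial order, that (1) holds, and that fleets are unlimited. Suppose that every duty costs at least $\kappa>0$, and that for all $i\preceq j$ some depot has $c_{ki}+c_{jk}\le\rho\kappa$, where $\rho\ge2$. Then $v(\mathbf{MDVSP})=O(\log^2\rho)\,z_{\rm CG}$, for any number of depots.*

**Proof.** An optimal solution of **LP** has weight $V\le z_{\rm CG}/\kappa$. Apply Theorem 1. Legs for the leftover chains cost at most $(V/\rho)\rho\kappa\le z_{\rm CG}$. ∎

We now turn to a bound in terms of $m$ alone. Let

$$d_j=\min_k\,(c_{kj}+c_{jk}),$$

and fix a depot $k(j)$ attaining the minimum. By (1), every duty containing $j$ costs at least $d_j$.

**Proposition 5.** *A chain whose trips all have $d_j\le d$ can be cut into at most $m$ duties whose legs cost at most $2md$ in total.*

**Proof.** Let $i$ be the first trip, and let $j$ be the last trip with $k(j)=k(i)$. Serve the part from $i$ to $j$ from that depot, with legs of cost at most $d_i+d_j$. Repeat on the remainder. No depot is used twice. ∎

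The numbers $d_j$ may have many different orders of magnitude along one duty. The next proposition separates them, and is the only place where (2) is needed. Let $M=2^g$ satisfy $m^3\le M<2m^3$, so that $g\ge3$. Trip $j$ has *class* $a$ if $2^{a-1}<d_j\le2^a$. It is *cheap* for a duty $p\ni j$ if $d_j\le c_p/M$.

**Proposition 6.** *Let $p$ be a duty, and suppose that all $d_j$ are positive. For each $a$, the cheap trips of $p$ of class $a$ can be partitioned into $n_a$ chains, so that $\sum_a2^an_a\le12mc_p/M$ and all these chains together cost at most $(2g+6)c_p$.*

**Proof.** Write $c=c_p$. List the trips and connections of $p$ alternately, in order, and call them *items*. Put

$$\eta_k(j)=c_{kj}+c_{jk},\qquad \eta_k(i,j)=c_{ki}+c_{ij}+c_{jk},\qquad\eta=\min_k\eta_k .$$

By (1), $\eta_k(i,j)\ge\max\{\eta_k(i),\eta_k(j)\}$. A *$(k,\theta)$-run* is a maximal sequence of consecutive items with $\eta_k\le\theta$. Let $\nu(\theta)$ be the number of such runs, summed over $k$.

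A run either contains the last trip or stops just before a connection with $\eta_k(i)\le\theta<\eta_k(i,j)$. Put $\varphi(j)=\min\{c_{jk},c\}$, and note that $\varphi(i)\le c_{ij}+\varphi(j)$. The values $\theta\in[0,c)$ for which a run stops before $(i,j)$ form a set of measure

$$\min\{c_{ki}+c_{ij}+\varphi(j),\,c\}-\min\{c_{ki}+\varphi(i),\,c\}\le c_{ij}+\varphi(j)-\varphi(i).$$

These terms sum to at most $2c$ along $p$. Hence $\int_0^c\nu(\theta)\,d\theta\le3mc$. For each integer $b$ with $2^b\le c$, choose $\theta_b\in(2^{b-1},2^b]$ minimizing $\nu$. Then

$$\sum_b2^b\nu(\theta_b)\le6mc. \tag{5}$$

Let $a$ be the class of some cheap trip, so that $2^{a+g-1}<c$. Delete the items with $\eta>\theta_{a+g-1}$. All trips of class $a$ survive, and the surviving items form at most $\nu(\theta_{a+g-1})$ blocks of consecutive items. In each block, take the cheap trips of class $a$ as one chain. The bound on $\sum_a2^an_a$ follows from (5).

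Let $u,u'$ be consecutive trips of such a chain. We bound $c_{uu'}$, using (1), by the cost of a walk from $u$ to $u'$. Let $i$ be the current trip, and let $f$ be the next connection of $p$.

If $\eta(f)>2^{a-g}$, traverse $f$. Since also $\eta(f)\le2^{a+g-1}$, each connection is traversed for fewer than $2g$ classes. All traversals together cost at most $2gc$.

Otherwise, $\eta_k(f)\le2^{a-g}\le\theta_{a-1}$ for some $k$. In the $(k,\theta_{a-1})$-run containing $f$, jump to the last trip $j$ with $\eta_k(j)\le2^{a-g}$. This trip comes after $i$. It comes before $u'$, because the run contains no trip of class $a$. By (2), the jump costs at most $\eta_k(i)+\eta_k(j)\le2^{a-g+1}$. No run is used twice for class $a$, by the choice of $j$. By (5), all jumps together cost at most

$$\sum_a2^{a-g+1}\nu(\theta_{a-1})\le24mc/M\le6c.\qquad∎$$

We can now prove the main result.

**Theorem 3.** *Assume that $\prec$ is a partial order, that (1) and (2) hold, and that* **LP** *is feasible. A randomized algorithm with polynomial expected running time finds a schedule of cost $O(\log^2m)\,z_{\rm CG}$ that uses $O(\log^2m)\,r_k$ vehicles from each depot $k$. In particular, with unlimited fleets,*

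$$z_{\rm CG}\le v(\mathbf{MDVSP})\le O(\log^2m)\,z_{\rm CG}.$$

**Proof.** Let $y$ be optimal for **LP**, and put $z=z_{\rm CG}$. (If this is zero, take $z>0$ so small that the cost bound below forces a schedule of zero cost.) Add a surcharge $z/(mr_k)$ to every leg leaving depot $k$. Conditions (1) and (2) are preserved, all $d_j$ become positive, and $y$ now has cost $C\le2z$. We use the new costs throughout.

Call a trip *low* if the duties for which it is cheap have total weight at least $1/2$, and *high* otherwise.

*Low trips.* Give weight $2y_p$ to each chain that Proposition 6 extracts from $p$. For each $a$, this is a fractional cover of the low trips of class $a$. Apply Proposition 1 to each class, and then Proposition 5. The connections cost $O(gC)$ in total. The legs cost at most

$$\sum_a 2m\,2^a\cdot4\sum_py_p\,n_a(p)\le 96m^2C/M\le96C/m .$$

*High trips.* For each integer $b$, let $H_b$ be the set of high trips with $M^b\le d_j<M^{b+1}$. Giving weight $2y_p$ to the duties with $M^b\le c_p<M^{b+2}$ yields a fractional cover of $H_b$. If its cost is $C_b$, its weight is at most $C_b/M^b$. Each duty occurs for two values of $b$. Hence $\sum_bC_b\le4C$, and the weights at depot $k$ sum to at most $4r_k$.

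Apply Theorem 1 independently to each nonempty $H_b$, with $\rho=m^2M$. The duties and chains obtained cost $O(\log^2m)\,C$ in total. Close the chains by Proposition 5. Their legs cost at most

$$\sum_b\frac{C_b}{M^b\rho}\cdot2mM^{b+1}\le 8C/m .$$

All trips are now covered at the stated cost.

*Fleets.* The legs supplied by Proposition 5 cost at most $104C/m\le208z/m$ in total. Because of the surcharge, at most $208r_k$ of these duties start at depot $k$. The number $Y$ of other duties from depot $k$ satisfies $\ln\mathrm E\,e^Y\le\beta r_k$, with $\beta=O(\log^2m)$. By Markov's inequality,

$$\Pr\big(Y>\beta r_k+\ln(2m)\big)\le 1/(2m).$$

All the fleet bounds therefore hold with probability at least $1/2$, and we repeat the algorithm until they do. ∎

When only the vehicles are counted, the theorem becomes a statement about partial orders.

**Corollary 1.** *Let a finite partial order be the union of $m\ge2$ intervals $\{j:\alpha_k\preceq j\preceq\omega_k\}$. Call a chain admissible if it lies in one of the intervals. Let $\lambda$ be the largest total of nonnegative weights on the elements such that each admissible chain has weight at most one. Then the least number of admissible chains covering the order lies between $\lambda$ and $O(\log^2m)\,\lambda$.*

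**Proof.** Let the connections cost zero. Put $c_{kj}=1$ if $\alpha_k\preceq j$, and $c_{jk}=0$ if $j\preceq\omega_k$. Give all other legs one prohibitive cost, and let the fleets be unlimited. Conditions (1) and (2) hold, and the duties of cost one are the admissible chains. By linear programming duality, $z_{\rm CG}=\lambda$. Apply Theorem 3. ∎

Equivalently, covering an acyclic digraph by paths between $m$ source–sink pairs, each pair usable any number of times, has integrality gap $O(\log^2m)$. For a single interval, Dilworth's theorem says that there is no gap.

It matters that the sets are intervals. For even $m$, take one chain whose elements are the subsets of size $m/2$ of the depots, and let each element be served only by its own depots. The fractional optimum is two, and the integer optimum is $m/2+1$.

Finally, we show that a logarithm cannot be avoided. The construction forces unique paths by using directions in convex position, a device that goes back to Behrend (1946); see also Hesse (2003).

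**Theorem 4.** *Consider instances with unlimited fleets in which $\prec$ is a partial order and (1) and (2) hold.*

i. *The worst-case ratio $v(\mathbf{MDVSP})/z_{\rm CG}$ is $\Omega(\log m)$. In the setting of Theorem 2, it is $\Omega(\log\rho)$.*

ii. *For some $\delta>0$, no polynomial-time algorithm estimates $v(\mathbf{MDVSP})$ within a factor $\delta\log m$ for all large $m$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Take a set covering instance with $q$ elements, sets $F_1,\dots,F_L$, optimum $\tau$ and fractional optimum $\tau^*$. Put $T=8Lq$ and $B=TL^2$. The trips are the points of $\{1,\dots,T\}\times\{1,\dots,B\}^2$.

A *line of type $a$* is a line with direction $(1,a,a^2)$ through some trip, where $1\le a\le L$. Its point with first coordinate zero has its other coordinates in $\{1-B,\dots,B\}$. So there are at most $4B^2$ lines of each type, and each contains at most $T$ trips.

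Give every trip an independent, uniformly random element. *Attach* the trip to its line of type $a$ if that element belongs to $F_a$. Order the trips attached to a line by their first coordinate, and let $\prec$ be the transitive closure of these orders. It is realized by a timetable in which the first coordinate is the time of the trip, and travel takes time 1 between ordered pairs and time $T$ otherwise.

Each line with an attached trip is a depot $k$. Let $\alpha_k$ and $\omega_k$ be its first and last attached trips. Use the costs of Corollary 1, with prohibitive cost $LB^2$.

The points $(a,a^2)$ are in strictly convex position. Hence a positive combination of the directions is parallel to $(1,a,a^2)$ only if it uses that direction alone. Consequently, $\alpha_k\preceq j\preceq\omega_k$ holds exactly when $j$ is attached to line $k$. Giving every line the weight of its set in a cover, integer or fractional, shows that

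$$v(\mathbf{MDVSP})\le4B^2\tau,\qquad z_{\rm CG}\le4B^2\tau^*.$$

Now fix a collection of at most $\tau B^2/2$ lines. At least $TB^2/2$ trips lie on fewer than $\tau$ of them. For such a trip, the corresponding sets miss some element, so the trip is attached to none of these lines with probability at least $1/q$. The collection therefore serves all trips with probability at most

$$e^{-TB^2/(2q)}=e^{-4LB^2}.$$

There are at most $2^{4LB^2}$ collections, and a prohibitive leg alone costs more than $\tau B^2/2$. Hence, with probability at least $1-(2/e)^4>2/3$,

$$\tau B^2/2<v(\mathbf{MDVSP})\le4B^2\tau. \tag{6}$$

For i, let $L$ be even. Let the elements be the subsets of $\{1,\dots,L\}$ of size $L/2$, and let $F_a$ consist of those containing $a$. Then $\tau^*\le2$ and $\tau>L/2$, so the ratio is at least $L/32$. Both $m\le4LB^2$ and $\rho=2LB^2$ are $2^{O(L)}$. Duplicating depots gives the intermediate values of $m$.

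For ii, the construction has polynomial size, $\log m=O(\log(Lq))$, and (6) determines $\tau$ within a factor eight. For some $\delta'>0$, estimating the set covering optimum within $\delta'$ times the logarithm of the instance size is NP-hard (Raz and Safra 1997; see also Dinur and Steurer 2014). The result follows. ∎

## 6. CONCLUSIONS

Under transitive compatibility and the triangle inequality, and with unlimited fleets, the worst-case ratio of the optimum to the column generation bound lies between $\Omega(\log m)$ and $O(\log^2m)$. Under the same assumptions, the assignment bound has no finite guarantee even for two depots. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time bound improves on this guarantee by more than a factor of order $\log m$.

These results give a precise form to the suggestion of Ribeiro and Soumis that the structure of the columns accounts for the strength of the bound. Transitivity is what allows a vehicle to leave its column, follow a row, and rejoin the column later.

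We have not closed the gap between $\log m$ and $\log^2m$. The second logarithm arises because each level in Theorem 1 uses its own sample of vehicles. We also give no guarantee when fleet limits must be met exactly. Finally, our constants are large, so the results describe how the ratio can grow and do not account for the very small gaps observed on random instances.
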